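# Applying Uncrossing to the Stable Set Polytopes of Near-Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph $G$ is *near-bipartite* if the non-neighbours of each node induce a bipartite graph. Shepherd proved that every facet of the stable set polytope of such a graph, other than those given by nonnegativity, is induced by a join of clique and prime antiweb inequalities. His argument passes from packing to covering polyhedra and relies on Lehman's theorem on deletion-minimal non-ideal matrices. We give a short direct proof of the full theorem. It consists of one uncrossing argument and two double counts, and assumes only elementary linear algebra and the definition of a facet.

**AMS Mathematics Subject Classification (2020):** 05C69, 90C57.

**Key words:** Stable set polytope, near-bipartite graph, antiweb, facet, uncrossing.

## 1 Introduction

### 1.1 Stable Set Polytopes

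The *stable set polytope* $P(G)$ of a finite simple graph $G=(V,E)$ is the convex hull of the incidence vectors $\chi^S$ of its stable sets $S$. It contains the origin and the unit vectors, so it has dimension $|V|$. A facet is *trivial* if it is induced by an inequality $x_v\ge 0$. We write $x(S)$ for $\sum_{v\in S}x_v$ and $\alpha(G)$ for the largest size of a stable set. Terms such as *rank*, *span* and *basis*, when applied to sets, refer to their incidence vectors.

Let $N(v)$ be the set of neighbours of a node $v$, and let $N[v]=N(v)\cup\{v\}$. The graph is *near-bipartite* if, for each $v$, the set $V\setminus N[v]$ can be partitioned into two stable sets, possibly empty. Induced subgraphs inherit this property.

### 1.2 Antiwebs and Joins

For $n>k\geq 2$, the *antiweb* $\overline{W}^{\,n}_{k-1}$ has node set $\mathbf{Z}_n$, and two nodes are adjacent when their cyclic distance is at least $k$. It is *prime* if $n\ge 2k+1$ and $\gcd(n,k)=1$.

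Suppose that $K,C_1,\ldots,C_p$ are disjoint node sets of $G$, with all possible edges between any two of them. Suppose also that $K$ is a clique and that each $G[C_j]$ is a prime antiweb. We allow $K=\emptyset$ or $p=0$, but not both. The *join* of the corresponding clique and antiweb inequalities is

$$x(K)+\sum_{j=1}^{p}\frac{x(C_j)}{\alpha(G[C_j])}\le 1. \tag{1}$$

A stable set meets at most one of the parts, so (1) is valid for $P(G)$. Shepherd [10, Theorem 3.7] showed that when $G$ is near-bipartite, every nontrivial facet is induced by an inequality (1). We reprove this as Theorem 3.4. For applications of the theorem, see [1], [3] and [12].

### 1.3 Earlier Work

The proof in [10], which is the only earlier one known to us, has two stages. The first uses antiblocking duality and a projective transformation to turn facets of $P(G)$ into vertices of a covering polyhedron. Lehman's theorems on blockers and on deletion-minimal matrices (see [8]) then show that each facet is a join of rank inequalities whose maximum stable sets form a regular nonsingular matrix. The second stage identifies the graphs in the join. They are shown to be regular by König's theorem. A lemma of Frank and Shepherd then gives a unique Hamilton path in each $G-N[v]$, and a comparison of these paths yields a cyclic labelling.

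We use none of these results, but we do borrow three ideas.

- The operations $\vee$ and $\wedge$ in Lemma 3.1 are those of [10, Lemma 3.3], where they are credited to Frank.
- The fact that a maximal chain spans a family closed under union and intersection is standard in uncrossing arguments (cf. [7]).
- Lemma 2.2 is a count in the style of de Bruijn and Erdős [2], followed by a basis exchange. Both steps have counterparts in proofs of Lehman's theorem. For accounts of that theorem, see [5], [6] and [9].

Everything needed from these ideas is proved below.

In [10], Frank's operations are applied to maximum cardinality stable sets, after Lehman's theorem has removed the weights and supplied linear independence. The simplification here comes from applying them at the outset, to the tight sets of an arbitrary facet. A single chain of tight sets then gives both the inequality needed for the count and, once the count forces equality, the local structure of the graph. A second count produces the cyclic order.

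## 2 Facets and Tight Sets

In this section $G$ is any graph. Given $a\in\mathbf{R}^V$, call a stable set $S$ *tight* if $a(S)=1$. We say that $a$ is a *facet weighting* of $G$ if all its entries are positive, $a(S)\le1$ for every stable set $S$, and the tight sets span $\mathbf{R}^V$. We begin with the usual reduction to the support.

**Proposition 2.1** *Each nontrivial facet of $P(G)$ is induced by an inequality $a\cdot x\le 1$ such that the restriction of $a$ to its support $U$ is a facet weighting of $G[U]$.*

**Proof:** Let $a\cdot x\le\beta$ induce the facet. Since the facet is nontrivial, each node $v$ lies in a stable set $S$ with $a(S)=\beta$. As $S\setminus\{v\}$ is stable, $a_v\ge0$. Since $a\neq0$, we have $\beta>0$ and may take $\beta=1$. The facet has $|V|$ affinely independent vertices. They lie on a hyperplane that misses the origin, so they span $\mathbf{R}^V$. Their restrictions to $U$ give tight sets of $G[U]$ which span $\mathbf{R}^U$. □

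Now fix a facet weighting $a$ of $G$. Since $a$ is positive,

$$\text{every tight set is an inclusionwise maximal stable set.} \tag{2}$$

Let $\mathcal{S}_v$ be the family of tight sets containing $v$, and let $r(v)$ be its rank. The tight sets span $\mathbf{R}^V$, so $r(v)\ge1$.

**Lemma 2.2** *Suppose that $|S|\ge r(v)$ for all $v\in V$ and $S\in\mathcal{S}_v$. Then the tight sets are linearly independent. Moreover, for each $v$, the family $\mathcal{S}_v$ consists of exactly $r(v)$ sets, each of size $r(v)$, and $a_v=1/r(v)$.*

**Proof:** Let $\mathcal{B}$ be any basis of $\mathbf{R}^V$ consisting of tight sets, and let $d(v)$ be the number of its members containing $v$. Then $d(v)\le r(v)$, and so

$$|V|=\sum_{S\in\mathcal{B}}\sum_{v\in S}\frac1{|S|}\;\le\;\sum_{S\in\mathcal{B}}\sum_{v\in S}\frac1{r(v)}\;=\;\sum_{v\in V}\frac{d(v)}{r(v)}\;\le\;|V|.$$

Equality must hold term by term. Hence $|S|=r(v)$ whenever $v\in S\in\mathcal{B}$, and $d(v)=r(v)$ for all $v$.

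In particular, $\sum_{S\in\mathcal{B}}\chi^S$ is the same vector $r$ for every choice of $\mathcal{B}$. A tight set outside $\mathcal{B}$ could be exchanged for some member of $\mathcal{B}$, giving a basis with a different sum. Thus $\mathcal{B}$ contains every tight set.

Finally, both $a$ and the vector $(1/r(v))_{v\in V}$ solve the nonsingular system $x(S)=1$ $(S\in\mathcal{B})$, so they are equal. □

## 3 Near-Bipartite Graphs

Up to and including Lemma 3.3, $G$ is a near-bipartite graph with a facet weighting $a$. We first verify the hypothesis of Lemma 2.2.

**Lemma 3.1** *Let $v$ be a node, and partition $V\setminus N[v]$ into stable sets $X$ and $Y$. Each $S\in\mathcal{S}_v$ occurs in a sequence $S_1,\ldots,S_m$ of members of $\mathcal{S}_v$ such that $m\ge r(v)$ and*

$$S_1\cap X\subsetneq\cdots\subsetneq S_m\cap X,\qquad S_1\cap Y\supsetneq\cdots\supsetneq S_m\cap Y. \tag{3}$$

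*Consequently $|S|\ge r(v)$.*

**Proof:** Every member of $\mathcal{S}_v$ is contained in $\{v\}\cup X\cup Y$. For $R,T\in\mathcal{S}_v$, put

$$R\vee T=\{v\}\cup\big((R\cup T)\cap X\big)\cup(R\cap T\cap Y),$$
$$R\wedge T=\{v\}\cup(R\cap T\cap X)\cup\big((R\cup T)\cap Y\big).$$

An edge inside either set would join $X$ to $Y$, and would have both ends in $R$ or both ends in $T$. Hence both sets are stable. Their weights add up to $a(R)+a(T)=2$, so both are tight. Writing $\triangle$ for symmetric difference, this says that the family

$$\mathcal{L}=\{T\triangle Y: T\in\mathcal{S}_v\}$$

is closed under union and intersection.

Take a maximal chain $D_1\subsetneq\cdots\subsetneq D_m$ in $\mathcal{L}$ which contains $S\triangle Y$, and put $S_i=D_i\triangle Y$. Let $D\in\mathcal{L}$. By maximality, $D_1\subseteq D\subseteq D_m$, and for each $i<m$ the set $D_i\cup(D\cap D_{i+1})$ equals $D_i$ or $D_{i+1}$. Thus $D$ contains all or none of each layer $D_{i+1}\setminus D_i$. For some index set $I$ we therefore have

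$$\chi^D=\chi^{D_1}+\sum_{i\in I}\big(\chi^{D_{i+1}}-\chi^{D_i}\big).$$

This is an affine combination, so it is preserved when each coordinate $x_y$ with $y\in Y$ is replaced by $1-x_y$. Hence every member of $\mathcal{S}_v$ lies in the span of $S_1,\ldots,S_m$, and $m\ge r(v)$.

By construction, the sets $S_i\cap X$ increase with $i$ and the sets $S_i\cap Y$ decrease. Both change at every step, since otherwise one of $S_i,S_{i+1}$ would properly contain the other, contrary to (2). This proves (3), and it follows that

$$|S_i\cap X|\ge i-1,\qquad |S_i\cap Y|\ge m-i. \tag{4}$$

Counting $v$ as well, each $S_i$ has at least $m\geq r(v)$ nodes. □

The conclusions of Lemma 2.2 now hold for $G$. They force equality in (4), which gives the following.

**Corollary 3.2** *Let $v$ be a node and $k=r(v)$. The members of $\mathcal{S}_v$ can be ordered as $S_1,\ldots,S_k$ so that $|S_i\cap S_j|=k-|i-j|$ for all $i,j$. Every non-neighbour of $v$ lies in one of these sets.*

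**Proof:** By Lemma 2.2, $\mathcal{S}_v$ has exactly $k$ members, so a sequence given by Lemma 3.1 has $m=k$ and lists all of them. Each has $k$ nodes, so both bounds in (4) are attained. For $i\le j$, (3) gives

$$|S_i\cap S_j|=1+|S_i\cap X|+|S_j\cap Y|=1+(i-1)+(k-j)=k-(j-i).$$

Also $S_1\cap X=S_k\cap Y=\emptyset$. By (2), we get $S_1=\{v\}\cup Y$ and $S_k=\{v\}\cup X$. □

To fit these orderings together, define a graph $\Gamma$ whose vertices are the tight sets. Two tight sets that intersect have the same size by Lemma 2.2, say $k$. We make them adjacent in $\Gamma$ if they share exactly $k-1$ nodes. Disjoint sets are never adjacent. Corollary 3.2 has two consequences:

$$\mathcal{S}_v\text{ induces a path in }\Gamma\text{, and the intersection of its two ends is }\{v\}; \tag{5}$$

$$\text{distinct nodes are nonadjacent in }G\text{ if and only if some tight set contains both.} \tag{6}$$

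**Lemma 3.3** *Let $H$ be a component of $\Gamma$, let $k$ be the common size of its sets, and let $C$ be their union. Then $a_v=1/k$ for all $v\in C$, and $\alpha(G[C])=k$. If $k=1$, then $C$ is a single node. Otherwise $G[C]$ is a prime antiweb.*

**Proof:** Each $v\in C$ has $r(v)=k$ and $a_v=1/k$ by Lemma 2.2. Hence no stable subset of $C$ has more than $k$ nodes, and $\alpha(G[C])=k$. If $k=1$, then $H$ has no edges, so $|C|=1$. Assume that $k\ge2$, and put $n=|C|$. By (5), for each $v\in C$ the family $\mathcal{S}_v$ induces a path on $k$ vertices in $H$.

We claim that $H$ is a cycle of length $n$.

- *$H$ has $n$ vertices.* Each of the $n$ paths $\mathcal{S}_v$ has $k$ vertices, and each vertex $S$ of $H$ lies on exactly $|S|=k$ of these paths.
- *$H$ has $n$ edges.* Each of the $n$ paths has $k-1$ edges. Since the paths are induced, each edge $ST$ of $H$ lies on exactly $|S\cap T|=k-1$ of them.
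- *Every vertex $S$ of $H$ has degree at least two.* For any $v\in S$, it has a neighbour $T$ on the path $\mathcal{S}_v$. For $u\in S\setminus T$, it has a different neighbour on the path $\mathcal{S}_u$.

Thus $H$ is connected and 2-regular, which proves the claim.

List the vertices of $H$ in cyclic order as $T_i$ $(i\in\mathbf{Z}_n)$. Since $H$ has an induced path on $k$ vertices, $k<n$, and $H$ has exactly $n$ paths on $k$ vertices. By (5), distinct nodes $v$ give distinct paths $\mathcal{S}_v$, so each such path occurs exactly once. We may therefore label $C$ by $\mathbf{Z}_n$ so that

$$\mathcal{S}_i=\{T_i,T_{i+1},\ldots,T_{i+k-1}\}.$$

Two of these paths are disjoint exactly when their labels have cyclic distance at least $k$. By (6), $G[C]=\overline{W}^{\,n}_{k-1}$.

It remains to check that this antiweb is prime. Suppose that $g=\gcd(n,k)>1$. Any $k$ cyclically consecutive indices include exactly $k/g$ from each residue class modulo $g$. Hence

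$$\sum_{j\equiv0\ (\mathrm{mod}\ g)}\chi^{T_j}\;=\;\frac kg\,\chi^C\;=\sum_{j\equiv1\ (\mathrm{mod}\ g)}\chi^{T_j},$$

which contradicts the linear independence of the tight sets. So $\gcd(n,k)=1$, and in particular $n\ne2k$. Finally, $a(C)=n/k>1$, so $C$ is not stable. Some two of its nodes thus have cyclic distance at least $k$, which gives $n\ge2k$. Hence $n\ge2k+1$. □

**Theorem 3.4 (Shepherd [10])** *Let $G$ be a near-bipartite graph. Every nontrivial facet of $P(G)$ is induced by a join (1) of clique and prime antiweb inequalities. Hence $P(G)$ is the set of nonnegative vectors satisfying all such joins.*

**Proof:** By Proposition 2.1, after passing to an induced subgraph we may assume that the facet is induced by $a\cdot x\le1$ for a facet weighting $a$.

Consider the sets $C$ of Lemma 3.3, one for each component of $\Gamma$. They partition $V$, because each $\mathcal{S}_v$ is nonempty and, by (5), lies in a single component. No tight set meets two of these parts, so by (6) any two nodes in different parts are adjacent. The singleton parts therefore together form a clique $K$, on which $a$ equals $1$. By Lemma 3.3, each remaining part $C_j$ induces a prime antiweb, on which $a$ equals $1/\alpha(G[C_j])$. Thus $a\cdot x\le1$ is the inequality (1).

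The last assertion follows because $P(G)$ is full dimensional and every join is valid. □

For completeness we recall the known converse: each inequality (1) induces a facet of the stable set polytope of its own support (see Trotter [11] for a single antiweb and Chvátal [4] for joins). In a prime antiweb $\overline{W}^{\,n}_{k-1}$, the non-neighbours of $0$ are covered by the $k-1$ edges $\{i,i-k\}$, $1\le i<k$. By symmetry the stability number is $k$, and any $k$ consecutive nodes form a tight set for (1). Now let $z$ be a vector on the support with $z(S)=0$ for every tight set $S$. It vanishes on $K$, and on each antiweb it satisfies $z_i=z_{i+k}$. Since $\gcd(n,k)=1$, it is constant on that antiweb, and hence zero. So the tight sets span, as required.
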